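# Optimal estimation of large correlation matrices under persistent random scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dendramis, Giraitis and Kapetanios estimate a sparse covariance matrix from data $\boldsymbol y_t=\boldsymbol H_t\boldsymbol x_t$, where $\boldsymbol x_t$ is mixing and the scaling $\boldsymbol H_t$, which is as smooth as a random walk, may depend on $(\boldsymbol x_t)$ in any way. Up to sparsity and logarithmic factors their rate is $T^{-1/4}$, against $T^{-1/2}$ without scaling. We determine how much of this gap can be closed for the correlation matrix. We assume that $\boldsymbol H_t$ is positive and diagonal, that $\boldsymbol x_t$ is stationary with enough moments, and that the dimension $p$ is at most polynomial in $T$. Under geometric mixing, sub-Gaussian increments of $\log \boldsymbol H_t$ and a growth condition on the sparsity $n_p$, the minimax rate in spectral norm is
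$$n_p\sqrt{\log p/T}\,\log\log T .$$
The last factor is the logarithm of the mixing horizon of $\boldsymbol x_t$. It comes from a failure of identification that occurs already for $p=2$, and it disappears if the scaling is independent of $(\boldsymbol x_t)$. We also obtain the exact rate for rougher and smoother scaling, other exponential-type tails, and a range of slower mixing rates.

## 1 Introduction

Thresholding estimates a $p\times p$ covariance matrix with $n_p$ non-zero entries per row at the rate $n_p\sqrt{\log p/T}$ (Bickel and Levina, 2008), and for independent data this is optimal (Cai and Zhou, 2012). Dendramis, Giraitis, and Kapetanios (2017), henceforth DGK, study the robustness of this result. Their Theorem 1 retains the rate for stationary mixing data. Their Theorem 3 multiplies the data by a persistent random matrix $\boldsymbol H_t$, and the best threshold then has order $T^{-1/4}$ times a power of $\log p$. An unusual feature of that theorem is that it places no restriction on the dependence between the scaling and the noise.

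When $\boldsymbol H_t$ is diagonal and the noise is stationary, the zero pattern and the correlations of the target matrix are constant over time. One may then hope to recover the stationary rate for them. We show that $T^{-1/4}$ can indeed be improved to $T^{-1/2}\log\log T$, and no further. A scaling that looks ahead can add a spurious correlation of order $T^{-1/2}$ at every dyadic time scale. Scales longer than the mixing horizon, which is of order $\log T$, can essentially be removed by local normalisation. The shorter scales number about $\log\log T$, and their effect can be transferred to the noise without violating the mixing assumption.

Related work covers other settings. Chen, Xu, and Wu (2013) treat deterministic time variation, and Zhang and Gao (2026) obtain the rate $\sqrt{\log p/T}$ with adaptive thresholds for stationary mixing series. Constant correlation models go back to Bollerslev (1990). Hafner and Linton (2010) obtain root-$T$ estimates in the presence of a smooth deterministic scale. Giraitis, Li, and Phillips (2024) test for correlation when the scale factors are independent of the noise. Sign-based estimators, such as those of Hansen and Luo (2023), are unaffected by scaling, but they identify the correlation only under distributional assumptions. We know of no published lower bound, and no published upper bound better than $T^{-1/4}$, for an unknown mixing noise with arbitrarily dependent scaling.

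Several of our tools are borrowed. Estimating two nuisance factors on separate subsamples follows Newey and Robins (2018). Lemma 2 is a dyadic version of the argument of Young (1936), and a logarithmic loss at the critical exponent is familiar in that theory (Broux and Zambotti, 2022). Our contribution is to show that the mixing horizon fixes the number of scales that matter statistically, through an estimator and a matching construction.

## 2 Thresholding Estimation

We observe
$$\boldsymbol y_t=\boldsymbol H_t\boldsymbol x_t,\qquad \boldsymbol H_t=\mathrm{diag}(h_{1t},\dots,h_{pt}),\quad h_{it}>0,\qquad t=1,\dots,T. \tag{1}$$
All distributions may change with $T$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_q$ for the $L^q$ norm. The process $(\boldsymbol x_t)_{t\in\mathbb Z}$ is strictly stationary, and for some $\theta>4$,
$$\mathrm{var}(x_{it})=1,\qquad \|x_{it}\|_\theta\le M. \tag{2}$$
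Our target is $\boldsymbol R=\mathrm{var}(\boldsymbol x_t)=[\rho_{ij}]$. It is the correlation matrix of the matrix $\boldsymbol\Sigma_t=\boldsymbol H_t\boldsymbol R\boldsymbol H_t$ estimated by DGK.

Set $\alpha(\mathcal A,\mathcal B)=\sup|P(E\cap F)-P(E)P(F)|$, the supremum being over $E\in\mathcal A$, $F\in\mathcal B$. We assume that
$$\alpha_k:=\alpha\big(\sigma(\boldsymbol x_t:t\le0),\sigma(\boldsymbol x_t:t\ge k)\big)\le a_k,\qquad k\ge1, \tag{3}$$
where $a_k\downarrow0$ is a fixed positive sequence. Its *mixing horizon* $\tau(u)=\min\{k\ge1:a_k\le1/u\}$ is required to satisfy, as $u\to\infty$,
$$\log\log u=O(\log\tau(u)),\qquad \log\tau(u)=o(\log u),\qquad \log\tau(u^2)=O(\log\tau(u)). \tag{4}$$
In particular, $a_k$ decays faster than any power. The geometric rate $a_k=c\phi^k$ used by DGK satisfies (4) with $\log\tau(T)\sim\log\log T$. The rate $a_k=\exp(-(\log k)^{1/\gamma})$, $0<\gamma<1$, satisfies it with $\log\tau(T)\sim(\log T)^\gamma$.

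For the log-volatilities $g_{it}=\log h_{it}$ we assume, for some $A>0$, $\nu>0$ and $0<\beta\le1$,
$$\|g_{it}-g_{is}\|_q\le Aq^{1/\nu}\Big(\frac{|t-s|}{\min(t,s)}\Big)^{\beta},\qquad q\ge1,\quad 1\le s,t\le T. \tag{5}$$
Thus the normalised increments have tails of order $\exp(-c\zeta^\nu)$, and $\nu=2$ is the sub-Gaussian case. A volatility that belongs to DGK's class $L_{1/2}(\nu)$ and is bounded away from zero satisfies (5) with $\beta=1/2$.

Let $\mathcal P$ be the class of models satisfying (1)–(3) and (5) in which each row of $\boldsymbol R$ has at most $n_p$ non-zero entries. As in DGK, the joint law of $(\boldsymbol H_t)$ and $(\boldsymbol x_t)$ is otherwise arbitrary, and no bound is imposed on $\|\boldsymbol R\|$. Define
$$r_T=\sqrt{\frac{\log p}{T}}+(\log p)^{1/\nu}\times\begin{cases}T^{-\beta},&\beta<1/2,\\ T^{-1/2}\log\tau(T),&\beta=1/2,\\ 0,&\beta>1/2.\end{cases} \tag{6}$$
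Throughout, $2\le p\le T^K$ for a fixed $K>0$. Constants may depend on $\theta,M,A,\nu,\beta,K$ and $(a_k)$.

**Estimation by local normalisation.** Set $\ell=\tau(T^{2K+4})$ and choose a power of two $m=m_T$ such that, for large $T$,
$$m\ge\ell\log^2T,\qquad \log m=O(\log\tau(T)). \tag{7}$$
By (4) such a choice exists, and $m=T^{o(1)}$. Under geometric mixing we may take $m\asymp\log^4T$.

Put $y_{0t}=1$. Let $\mathcal T$ be the set of integers in $[T/2+2m,\,T-3m]$, and let $N=|\mathcal T|\sim T/2$. For $0\le i\le j\le p$ define
$$\hat c_{ij,t}=\frac1m\sum_{k=t+1}^{t+m}y_{ik}y_{jk},\qquad \hat s_{ij}=\frac1N\sum_{t\in\mathcal T}\frac{\hat c_{ij,t}}{(\hat c_{ii,t-2m}\,\hat c_{jj,t+2m})^{1/2}}. \tag{8}$$
For $1\le i\le j\le p$ set
$$\hat v_{ij}=\hat s_{ij}-\hat s_{0i}\hat s_{0j},\qquad \hat\rho_{ij}=\hat\rho_{ji}=\frac{\hat v_{ij}}{(\hat v_{ii}\hat v_{jj})^{1/2}},\qquad T_\lambda(\hat{\boldsymbol R})=\big(\hat\rho_{ij}I(|\hat\rho_{ij}|>\lambda)\big).$$
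Undefined ratios are set to zero.

Such short windows give a bias that is in general much larger than $T^{-1/2}$. However, the three windows in (8) are nearly independent. The bias therefore amounts to a constant rescaling of each coordinate, which cancels in $\hat\rho_{ij}$.

**Theorem 1** *Let $K<\theta/4-1$ and $0<\delta<1$. For sufficiently large $\kappa$ and all large $T$, uniformly over the models in $\mathcal P$ specified below, the bounds*
$$\max_{i,j}|\hat\rho_{ij}-\rho_{ij}|\le\lambda,\qquad \|T_\lambda(\hat{\boldsymbol R})-\boldsymbol R\|\le2n_p\lambda \tag{9}$$
*hold with probability at least $1-\delta$ in the following cases.*

*(i) $\lambda=\kappa r_T$, with no further assumption.*

*(ii) $\lambda=\kappa\sqrt{\log p/T}$, if $\beta>1/4$ and $(\boldsymbol H_t)$ is independent of $(\boldsymbol x_t)$.*

*(iii) $\lambda=\kappa/\sqrt T$, if $p$ is fixed, $\beta=1/2$, and $\alpha(\mathcal F_t,\sigma(\boldsymbol x_{t+k}))\le a_k$ for all $t,k\ge1$, where $\mathcal F_t=\sigma(\boldsymbol x_s,\boldsymbol H_s:s\le t)$.*

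For light-tailed noise every $K$ is allowed. For heavy tails DGK require $K<(\theta-4)/8$. Our range is twice as large and agrees with that of Cai and Liu (2011) for independent data. Part (iii) permits feedback from past and present shocks to volatility.

**Lower bounds.** The next theorem shows that $n_pr_T$ is the minimax rate.

**Theorem 2** *Let $M\ge2\sqrt\theta$ and $2\le n_p\le\min(p,\,2p^{\varrho},\sqrt T)$ for a fixed $0<\varrho<1$. There exists $c>0$ such that for all large $T$,*
$$\inf_{\tilde{\boldsymbol R}}\ \sup_{P\in\mathcal P}P\big(\|\tilde{\boldsymbol R}-\boldsymbol R\|\ge c\,n_pr_T\big)\ge1/3, \tag{10}$$
*where the infimum is over all estimators based on $\boldsymbol y_1,\dots,\boldsymbol y_T$.*

*The bound remains valid for the subclass in which $1/2\le h_{it}\le2$, the $x_{it}$ are centred and uniformly sub-Gaussian, and all eigenvalues of $\boldsymbol R$ exceed $1/3$. With $\sqrt{\log p/T}$ in place of $r_T$, it holds for the subclass $\boldsymbol H_t\equiv\boldsymbol I$.*

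For $\beta=1/2$ and geometric mixing, the models used in the proof satisfy the assumptions of DGK's Theorem 3. In this case the minimax rate is
$$n_p\,\frac{(\log p)^{1/2}+(\log p)^{1/\nu}\log\log T}{\sqrt T}.$$
For $\nu=2$, the threshold $(\log p)^{3/2}T^{-1/4}$ that DGK use for $\boldsymbol\Sigma_t$ is thus replaced, for $\boldsymbol R$, by $\sqrt{\log p/T}\log\log T$.

If $\nu\le2$ or $p$ is fixed, the stationary rate is attainable over $\mathcal P$ if and only if $\beta>1/2$. The random walk lies exactly on the boundary. For $1/4<\beta<1/2$, comparison with Theorem 1(ii) shows that dependence between scaling and noise costs a power of $T$.

The loss at $\beta=1/2$ persists when log-volatility is known to be a Gaussian random walk with known step variance.

**Theorem 3** *Let $p=2$, $a_k=c\phi^k$ with $c>0$ and $0<\phi<1$, $M\ge2\sqrt\theta$ and $\sigma>0$. For all large $T$ there are processes $(\boldsymbol H_t,\boldsymbol x_t)$ and $(\boldsymbol H^*_t,\boldsymbol x^*_t)$ of the form (1), with $\boldsymbol H_t\boldsymbol x_t=\boldsymbol H^*_t\boldsymbol x^*_t$ for $t=1,\dots,T$, such that:*

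*(a) $h_{2t}=h^*_{2t}=1$, and each of $\log h_{1t}$ and $\log h^*_{1t}$ has i.i.d. $N(0,\sigma^2/T)$ increments;*

*(b) the $\boldsymbol x_t$ are i.i.d. $N(0,\boldsymbol I_2)$;*

*(c) $(\boldsymbol x^*_t)$ is stationary, satisfies (2) and (3), and $\mathrm{corr}(x^*_{1t},x^*_{2t})\ge\sigma\log\log T/(7\sqrt T)$.*

Every test of zero correlation has the same rejection probability in the two models, although in the second the correlation multiplied by $\sqrt T$ diverges.

## 3 Exponential inequalities

### 3.1 An inequality for local statistics

The first lemma is a standard consequence of blocking and coupling.

**Lemma 1** *Let $r\ge0$ and $\ell\ge1$ be integers. Let $Z_1,\dots,Z_n$ be centred, with $|Z_t|\le B$ and $Z_t$ a function of $\boldsymbol x_{t-r},\dots,\boldsymbol x_{t+r}$. Suppose that $\mathrm{var}(\sum_{t\in I}Z_t)\le v|I|$ for all intervals $I$ with $|I|\le2r+\ell$. Then for $u\ge1$,*
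$$P\Big(\Big|\sum_{t=1}^nZ_t\Big|>3\sqrt{nvu}+3(2r+\ell)Bu\Big)\le4e^{-u}+4n\alpha_\ell .$$

**Proof.** Cut the indices into consecutive blocks of length $2r+\ell$, the last possibly shorter. The block sums are bounded by $B'=(2r+\ell)B$. Blocks of the same parity involve observations more than $\ell$ apart.

Applying Lemma 5 successively, replace the odd block sums by independent variables with the same marginal laws, and do likewise for the even ones. The total absolute change has mean at most $4nB'\alpha_\ell$, so it exceeds $B'$ with probability at most $4n\alpha_\ell$. By Bernstein's inequality, each of the two new sums exceeds $\sqrt{2nvu}+B'u$ in absolute value with probability at most $2e^{-u}$. □

The value $v=(2r+\ell)\max_t\mathrm{var}(Z_t)$ is always admissible. Take $\ell$ and $m$ as in (7). If $Z_t$ is a function of $\boldsymbol x_{t-3m},\dots,\boldsymbol x_{t+3m}$ with $|Z_t|\le B$ and $\mathrm{var}(Z_t)\le\sigma^2$, it follows that
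$$P\Big(\Big|\frac1N\sum_{t\in\mathcal T}(Z_t-EZ_t)\Big|>C\sigma\sqrt{\frac{mu}{T}}+C\frac{mBu}{T}\Big)\le4e^{-u}+4T^{-2K-3}. \tag{11}$$

### 3.2 Inequalities with random scaling

Lemma 5 of DGK uses summation by parts and one-step increments of the scaling. For an average over a window of length $m$, it bounds the effect of changes in the scaling by a term of order $(m/T)^{1/2}$. Using increments at all scales reduces this to $T^{-1/2}\log m$.

Let $m=2^J$ and $k_0\in\{0,\pm2m\}$. For arbitrary random variables $\psi_{t,l}$ define
$$S=\frac1{Nm}\sum_{t\in\mathcal T}\sum_{l=1}^m(g_{t+k_0+l}-g_t)\psi_{t,l},\qquad \Psi_{t,I}=\sum_{l\in I}\psi_{t,l},\qquad V^2=\max_I\frac1{N|I|}\sum_{t\in\mathcal T}\Psi_{t,I}^2, \tag{12}$$
where $I$ ranges over the subintervals of $\{1,\dots,m\}$.

**Lemma 2** *Let the scalar process $(g_t)$ satisfy (5). For $q\ge2$, with probability at least $1-e^{-q}$,*
$$|S|\le17AVq^{1/\nu}T^{-\beta}\sum_{j=0}^J2^{j(\beta-1/2)}.$$

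**Proof.** Let $\mathcal D$ consist of $I_0=\{1,\dots,m\}$ and the integer intervals $((2r-1)2^j,\,2r2^j]$ with $0\le j<J$ and $1\le r\le m2^{-j-1}$. Set $\Delta_{t,I_0}=g_{t+k_0+1}-g_t$, and for the other $I\in\mathcal D$ set
$$\Delta_{t,I}=g_{t+k_0+\min I}-g_{t+k_0+\min I-|I|}.$$
The intervals $I\ne I_0$ that contain $l$ correspond to the non-zero binary digits of $l-1$. Their increments telescope, so that $g_{t+k_0+l}-g_t=\sum_{I\in\mathcal D:\,l\in I}\Delta_{t,I}$.

Put $\Gamma_I^2=N^{-1}\sum_t\Delta_{t,I}^2$. By the Cauchy–Schwarz inequality,
$$|S|=\Big|\frac1{Nm}\sum_{I\in\mathcal D}\sum_{t\in\mathcal T}\Delta_{t,I}\Psi_{t,I}\Big|\le VW,\qquad W=\frac1m\sum_{I\in\mathcal D}|I|^{1/2}\Gamma_I .$$
Each $\Delta_{t,I}$ is an increment over at most $3|I|$ steps within $[T/2,T]$. Hence (5) and Minkowski's inequality in $L^{q/2}$ give $\|\Gamma_I\|_q\le6Aq^{1/\nu}(|I|/T)^\beta$. At most $m2^{-j}$ members of $\mathcal D$ have length $2^j$, so
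$$\|W\|_q\le6Aq^{1/\nu}T^{-\beta}\sum_{j=0}^J2^{j(\beta-1/2)}.$$
Finally, $P(W>e\|W\|_q)\le e^{-q}$ and $6e<17$. □

The logarithm can be removed when the scaling does not anticipate the noise.

**Lemma 3** *Let $(g_t)$ and $(\xi_t)$ be adapted to a filtration $(\mathcal F_t)$. Suppose that $(g_t)$ satisfies (5) with $\beta=1/2$, and that $E\xi_t=0$, $\|\xi_t\|_{\theta/2}\le C$ and $\alpha(\mathcal F_t,\sigma(\xi_{t+k}))\le a_k$. Then for $T/2\le t\le T-m$,*
$$\Big\|\sum_{l=1}^m(g_{t+l}-g_t)\xi_{t+l}\Big\|_2\le Cm/\sqrt T .$$

**Proof.** Fix $2<s<\theta/2$. Put $u_l=g_{t+l}-g_t$ and $\pi_l=\sum_{k=l+1}^mE[\xi_{t+k}|\mathcal F_{t+l}]$. By (23), $\|\pi_l\|_s\le C$. The variables $e_l=\xi_{t+l}+\pi_l-\pi_{l-1}$ are martingale differences. Since $u_0=\pi_m=0$,
$$\sum_{l=1}^mu_l\xi_{t+l}=\sum_{l=1}^mu_{l-1}e_l+\sum_{l=1}^m(u_l-u_{l-1})(\xi_{t+l}+\pi_l).$$
The terms of the first sum on the right are orthogonal. By Hölder's inequality and (5), they have $L^2$ norm at most $C(m/T)^{1/2}$, and those of the second sum have $L^2$ norm at most $CT^{-1/2}$. □

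### 3.3 A scaling that attains the logarithm

**Lemma 4** *Let $(\xi_t)$ be i.i.d. symmetric signs and $m=2^J$, $J\ge1$. There is a process $\zeta_t=f(\xi_{t-m+1},\dots,\xi_{t+m-1})$ such that*
$$|\zeta_t|\le3\sqrt m,\qquad|\zeta_t-\zeta_s|\le14|t-s|^{1/2},\qquad E[\zeta_t\xi_t]\ge J/\sqrt3 .$$
*For $J=1$ we can take $\zeta_t=\xi_t$.*

**Proof.** For an integer interval $I$ put $S_I=\sum_{k\in I}\xi_k$. With $\mathrm{sign}(0)=0$, define
$$\varphi_{j,t}=2^{-j}\sum_{I\ni t,\ |I|=2^j}\mathrm{sign}(S_I),\qquad\zeta_t=\sum_{j=0}^{J-1}2^{j/2}\varphi_{j,t}.$$
The first bound follows from $|\varphi_{j,t}|\le1$.

Let $d=|t-s|\ge1$. Exactly $2\min(2^j,d)$ intervals of length $2^j$ contain one of $s,t$ but not the other. Thus
$$|\zeta_t-\zeta_s|\le2\sum_{2^j\le d}2^{j/2}+2d\sum_{2^j>d}2^{-j/2}\le\frac{4\sqrt d}{1-2^{-1/2}}\le14\sqrt d .$$

Since $ES_I^2=|I|$ and $ES_I^4\le3|I|^2$, Hölder's inequality gives $E|S_I|\ge(|I|/3)^{1/2}$. By exchangeability, $E[\xi_t\,\mathrm{sign}(S_I)]=E|S_I|/|I|$ for $t\in I$. Each of the $J$ scales therefore contributes at least $1/\sqrt3$ to $E[\zeta_t\xi_t]$. □

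## Proofs of Theorems 1–3

**Proof of Theorem 1.** Suppose the first bound in (9) holds. Thresholding then sets the zero entries of $\boldsymbol R$ to zero and estimates the others to within $2\lambda$. The spectral norm of a symmetric matrix is at most its largest absolute row sum, which gives the second bound. It remains to prove the first.

Write $\lambda_0=\lambda/\kappa$ and $q=\log(16(p+1)^2/\delta)$. Allowing constants to depend on $\delta$, we have $2\le q\le C\log p$. Call an event *negligible* if its probability is $O(T^{-2K-2})$. Lemma 1 and (11) with $u=(2K+2)\log T$ have negligible exceptional events. We shall discard $O(p^2T)$ negligible events, whose union has probability $o(1)$.

*1) Truncation.* Choose $\gamma$ with $(K+1)/\theta<\gamma<1/4$ and put $D=T^\gamma$. Replacing $x_{it}$ by $x_{it}I(|x_{it}|\le D)$ changes the sample with probability at most $pTM^\theta D^{-\theta}=o(1)$. It changes first and second moments by $O(D^{2-\theta})=o(T^{-1/2})$. It preserves stationarity, (3), and the additional assumptions in (ii) and (iii), where we keep the original filtration.

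From now on $x_{it}$ denotes the truncated variable. Put $x_{0t}=h_{0t}=1$ and $\mu_{ij}=E[x_{it}x_{jt}]$. Let $c_{ij,t}$ be $\hat c_{ij,t}$ computed from $\boldsymbol x$. For a given pair $(i,j)$ put $\bar c_t=m^{-1}\sum_{k=t+1}^{t+m}|x_{ik}x_{jk}|$.

By (22), for every function $z_k=f(\boldsymbol x_k)$ with $\|z_k\|_{\theta/2}\le C$ and every interval $I$,
$$\mathrm{var}\Big(\sum_{k\in I}z_k\Big)\le C|I|. \tag{13}$$
Outside negligible events, for all $i,j$, all $0\le t\le T-m$ and all $k,k'\in[T/2,T]$,
$$c_{ii,t}\ge\frac14,\qquad\frac1N\sum_{s\in\mathcal T}\bar c_s\le C,\qquad|g_{ik}-g_{ik'}|\le C(\log T)^{1/\nu}\Big(\frac{|k-k'|}{T}\Big)^\beta. \tag{14}$$
For the first bound, note that $E\min(x_{ik}^2,4M^4)\ge\mu_{ii}-1/4\ge1/2$ for large $T$. By Lemma 1 with $r=0$, (13) and (7), the average of $m$ consecutive such variables is within $O(\sqrt{\log T/m}+\ell\log T/m)=o(1)$ of its mean. The second bound follows from Lemma 1 applied to $\sum_{k\le T}|x_{ik}x_{jk}|$. The third follows from (5) and Markov's inequality with moment order $(3K+4)\log T$.

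*2) The statistic without scaling.* Set $w_{it}=\max(c_{ii,t},1/4)^{-1/2}$ and $d_i=Ew_{it}$. Then $d_0=1$, and Jensen's inequality gives $(M^2+1/4)^{-1/2}\le d_i\le2$. Fix $i\le j$ and write
$$w_-=w_{i,t-2m},\qquad w_+=w_{j,t+2m},\qquad F_t=c_{ij,t}\,w_-w_+ .$$
The three factors use windows more than $m$ apart. By (22), $EF_t=d_id_j\mu_{ij}+O(D^2\alpha_m)$, and $\alpha_m\le T^{-2K-4}$.

The product $w_-w_+$ is a bounded Lipschitz function of two block means. By (13), each block mean has variance $O(1/m)$. Writing $F_t=(c_{ij,t}-\mu_{ij})w_-w_++\mu_{ij}w_-w_+$, we obtain $\mathrm{var}(F_t)\le C/m$. Also $|F_t|\le4D^2$ and $mD^2q=o(\sqrt T)$. Hence (11) with $u=q$ gives
$$\Big|\frac1N\sum_{t\in\mathcal T}F_t-d_id_j\mu_{ij}\Big|\le C\sqrt{q/T}\le C\lambda_0 \tag{15}$$
except with probability $4e^{-q}+4T^{-2K-3}$.

*3) Linearisation.* By (14), all increments of $g_i,g_j$ over at most $3m$ steps in $[T/2,T]$ are bounded by a number $\bar\eta=T^{-\beta+o(1)}$. The numbers $w_-^2x_{ik}^2/m$, $t-2m<k\le t-m$, sum to one. Therefore
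$$\hat c_{ii,t-2m}^{-1/2}=\frac{w_-}{h_{it}}\Big(1-\frac{w_-^2}{m}\sum_{k=t-2m+1}^{t-m}(g_{ik}-g_{it})x_{ik}^2+O(\bar\eta^2)\Big),$$
and similarly for $\hat c_{jj,t+2m}^{-1/2}$. For the numerator,
$$\hat c_{ij,t}=h_{it}h_{jt}\Big(c_{ij,t}+\frac1m\sum_{k=t+1}^{t+m}(g_{ik}-g_{it}+g_{jk}-g_{jt})x_{ik}x_{jk}+O(\bar\eta^2\bar c_t)\Big).$$
Multiplying, averaging over $t$ and using (14), we get
$$\hat s_{ij}=\frac1N\sum_{t\in\mathcal T}F_t+\Lambda_1+\Lambda_2-\Lambda_3-\Lambda_4+O(\bar\eta^2). \tag{16}$$
In each of the cases (i)–(iii), $\bar\eta^2=o(\lambda_0)$. Each $\Lambda_r$ has the form
$$\Lambda=\frac1{Nm}\sum_{t\in\mathcal T}\sum_{l=1}^m(g_{t+k_0+l}-g_t)\,G_t\,z_{t+k_0+l},$$
with the following ingredients.

| | $g_k$ | $k_0$ | $z_k$ | $G_t$ |
|---|---|---|---|---|
| $\Lambda_1$ | $g_{ik}$ | $0$ | $x_{ik}x_{jk}$ | $w_-w_+$ |
| $\Lambda_2$ | $g_{jk}$ | $0$ | $x_{ik}x_{jk}$ | $w_-w_+$ |
| $\Lambda_3$ | $g_{ik}$ | $-2m$ | $x_{ik}^2$ | $F_tw_-^2$ |
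| $\Lambda_4$ | $g_{jk}$ | $2m$ | $x_{jk}^2$ | $F_tw_+^2$ |

Put $\mu=Ez_k$ and $\xi_k=z_k-\mu$. In all four rows, for intervals $I\subset\{1,\dots,m\}$,
$$\frac1m\sum_{l=1}^m|G_tz_{t+k_0+l}|\le4\bar c_t\le4D^2,\qquad \|\bar c_t\|_2+\|G_t\|_2\le C, \tag{17}$$
$$\mathrm{var}(G_t)\le C/m,\qquad\Big\|G_t\sum_{l\in I}\xi_{t+k_0+l}\Big\|_2\le C|I|^{1/2}. \tag{18}$$
Here (17) follows from $w_{it}\le2$ and $w_{it}^2c_{ii,t}\le1$. The variance bound is proved as for $F_t$. In the first two rows the last bound is immediate from (13). In the other two, $|G_t|\le16|c_{ij,t}|$, and the sum $X=\sum_{l\in I}\xi_{t+k_0+l}$ uses a window more than $m$ away from that of $c_{ij,t}$. By (22),
$$E[c_{ij,t}^2X^2]\le Ec_{ij,t}^2\,EX^2+Cm^2D^8\alpha_m\le C|I|.$$

Next we centre. For $-2m<k\le3m$, the sum $\sum_{t\in\mathcal T}(g_{t+k}-g_t)$ telescopes to $|k|$ increments of $g$, so by (14) it is $O(m(\log T)^{1/\nu})$. Consequently, for any constants $b_l$ with $\sum_l|b_l|\le Cm$,
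$$\Lambda=S+o(T^{-1/2}),\quad\text{where $S$ is given by (12) with }\ \psi_{t,l}=G_tz_{t+k_0+l}-b_l . \tag{19}$$

*4) Bounds for $S$.*

(i) Take $b_l=\mu EG_t$, so that
$$\psi_{t,l}=G_t\xi_{t+k_0+l}+\mu(G_t-EG_t). \tag{20}$$
By (17) and (18), the variable $Y_t=\Psi_{t,I}^2/|I|$ satisfies $EY_t\le C$ and $0\le Y_t\le B:=Cm^2D^4$. Thus $\mathrm{var}(Y_t)\le CB$. Since $mB\log T/T=T^{4\gamma-1+o(1)}\to0$, (11) gives $V\le C$ outside at most $m^2$ negligible events.

By Lemma 2, except with probability $e^{-q}$,
$$|S|\le C(\log p)^{1/\nu}T^{-\beta}\sum_{k=0}^J2^{k(\beta-1/2)}.$$
The sum is $O(1)$ for $\beta<1/2$, is $J+1=O(\log\tau(T))$ for $\beta=1/2$, and is $T^{o(1)}$ for $\beta>1/2$. In every case $|S|\le Cr_T$.

(ii) Take $b_l=E[G_tz_{t+k_0+l}]$, and condition on a path of $(\boldsymbol H_t)$ satisfying the third bound in (14). This leaves the law of $(\boldsymbol x_t)$ unchanged. Then $S=N^{-1}\sum_t(Z_t-EZ_t)$ with
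$$Z_t=\frac1m\sum_{l=1}^m(g_{t+k_0+l}-g_t)G_tz_{t+k_0+l},\qquad|Z_t|\le4\bar\eta\,\bar c_t .$$
Apply (11) with $\sigma=C\bar\eta$ and $B=4\bar\eta D^2$. Outside a negligible event, $|S|\le\bar\eta\,T^{-1/2+o(1)}=o(T^{-1/2})$.

(iii) Use (20) again. The inner sum in $S$ equals
$$G_t\sum_l(g_{t+k_0+l}-g_{t+k_0})\xi_{t+k_0+l}+(g_{t+k_0}-g_t)G_t\sum_l\xi_{t+k_0+l}+\mu(G_t-EG_t)\sum_l(g_{t+k_0+l}-g_t).$$
By the Cauchy–Schwarz inequality, Lemma 3, (17), (18) and (5), each of the three terms has $L^1$ norm at most $Cm/\sqrt T$. Hence $E|S|\le C/\sqrt T$. As $p$ is fixed, so is $q$, and Markov's inequality gives $|S|\le C/\sqrt T$ except with probability $e^{-q}$.

*5) Conclusion.* The exceptional events have total probability at most $8(p+1)^2e^{-q}+o(1)=\delta/2+o(1)$. Outside them, (15), (16) and (19) give $\hat s_{ij}=d_id_j\mu_{ij}+O(\lambda_0)$ uniformly in $0\le i\le j\le p$. Therefore
$$\hat v_{ij}=d_id_j(\mu_{ij}-\mu_{0i}\mu_{0j})+O(\lambda_0)=d_id_j\rho_{ij}+O(\lambda_0).$$
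Since $\lambda_0\to0$ and the $d_i$ are bounded away from zero and infinity, $\max_{i,j}|\hat\rho_{ij}-\rho_{ij}|\le C\lambda_0$. Take $\kappa\ge C$. □

**Proof of Theorem 2.** Put $n=\lfloor n_p/2\rfloor$, $Q=\lfloor p/(2n)\rfloor\ge1$ and $L=1+\log Q$. The assumptions give $n\ge n_p/3$ and $L\asymp\log p$.

Form $Q$ independent groups of $2n$ coordinates. Any remaining coordinates are i.i.d. $N(0,1)$ and are never scaled. In each group the baseline noise is
$$x_{it}=\varepsilon_tu_{it},\qquad x_{n+i,t}=\varepsilon_t\xi_tu_{n+i,t},\qquad i=1,\dots,n, \tag{21}$$
where $\varepsilon_t,\xi_t$ are symmetric signs, the $u_{it}$ are distributed as $|N(0,1)|$, and all these variables are independent. Correlations equal $2/\pi$ within each half of a group and zero between the halves. Denote the resulting matrix by $\boldsymbol R_0$.

We give two constructions of models $P_0,P_1,\dots,P_Q\in\mathcal P$. In both, $P_0$ has correlation matrix $\boldsymbol R_0$. The matrix $\boldsymbol R_k$ of $P_k$ differs from $\boldsymbol R_0$ only between the two halves of group $k$, where all its entries equal some $\rho^*>0$. Thus $\|\boldsymbol R_k-\boldsymbol R_0\|=n\rho^*$. Moreover, the laws of the data under $P_0$ and under $Q^{-1}\sum_{k\ge1}P_k$ will be within $1/4$ in total variation.

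These properties give a lower bound. For $E=\{\|\tilde{\boldsymbol R}-\boldsymbol R_0\|<n\rho^*/2\}$ we have
$$P_0(E^c)+Q^{-1}\sum_{k=1}^QP_k(E)\ge3/4.$$
Hence, under one of the models, the error is at least $n\rho^*/2$ with probability at least $3/8$. It suffices to obtain, for each term of (6), a value $\rho^*$ of at least that order.

*1) Sampling error.* Take $\boldsymbol H_t\equiv\boldsymbol I$. Under $P_k$, let the signs $\xi_t$ of group $k$ be i.i.d. with mean $\mu$, where $T\mu^2=\log(1+Q/4)$. Then $\rho^*=2\mu/\pi\ge c\sqrt{\log p/T}$.

Under $P_0$ the $Q$ likelihood ratios $\prod_{t\le T}(1+\mu\xi_t)$ are independent, with mean one and variance $(1+\mu^2)^T-1\le Q/4$. Their average has variance at most $1/4$, which gives the total variation bound.

*2) Failure of identification.* Let $\beta\le1/2$. If $\beta<1/2$, take $J=1$ and $m=2$. If $\beta=1/2$, let $m=2^J$ be the largest power of two with $2m\le\tau(T^{1/5})$. In the latter case (4) gives $J\ge c\log\tau(T)$ and $m=T^{o(1)}$.

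For each group, construct $\zeta_t$ from its signs $\xi_t$ by Lemma 4. In both cases $|\zeta_t-\zeta_s|\le14|t-s|^\beta$. For a small constant $c_0>0$ set
$$b=c_0L^{1/\nu}T^{-\beta},\qquad\eta_t=b\zeta_t,\qquad\varsigma^2=Ee^{2\eta_t}.$$
Since $bm\to0$, we have $\eta_t\to0$ uniformly and $\varsigma\to1$.

Under $P_0$ the noise is (21). One group is selected uniformly at random, independently of the noise. In the first half of that group $h_{it}=e^{\eta_t}$, and elsewhere $h_{it}=1$. For $q\ge1$,
$$\|g_{it}-g_{is}\|_q\le14c_0Q^{-1/q}L^{1/\nu}(|t-s|/T)^\beta .$$
Also $Q^{-1/q}L^{1/\nu}\le e\,q^{1/\nu}\sup_{x>0}x^{1/\nu}e^{-x}$. Thus (5) holds if $c_0$ is small enough.

Under $P_k$, the noise and the scaling in the first half of group $k$ are
$$x^*_{it}=e^{\eta_t}\varepsilon_tu_{it}/\varsigma,\qquad h^*_{it}=\varsigma .$$
All other coordinates keep the baseline noise and have unit scaling. The scaling is constant, so (5) holds. The noise is stationary and centred, with unit variances.

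We check (3). If $\beta<1/2$, the noise is i.i.d. over time. If $\beta=1/2$, Lemma 6 shows that $\alpha_j=0$ for $j\ge2m$. For $j<2m\le\tau(T^{1/5})$ and large $T$, the same lemma gives
$$\alpha_j\le Cmb\sqrt n\le T^{-1/4+o(1)}\le T^{-1/5}<a_j .$$

The data under $P_k$ are exactly the data under $P_0$ given that group $k$ is selected. The required total variation distance is therefore zero. By Lemma 4, for large $T$,
$$\rho^*=\frac{2}{\pi\varsigma}E[e^{\eta_t}\xi_t]\ge\frac{2}{\pi\varsigma}\Big(\frac{bJ}{\sqrt3}-9b^2m\Big)\ge\frac{bJ}{4}.$$
This is at least a constant times the second term of (6).

Finally, in all these models $1/2\le h_{it}\le2$ for large $T$, and each noise coordinate is bounded in absolute value by twice a $|N(0,1)|$ variable. This gives sub-Gaussian tails and (2). Given all the signs, the noise coordinates are independent, and each conditional variance has mean at least $1-2/\pi$. Hence all eigenvalues of every $\boldsymbol R_k$ are at least $1-2/\pi>1/3$. □

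**Proof of Theorem 3.** Let $\varepsilon_t$ be symmetric signs, $u_t\sim|N(0,1)|$ and $\xi_t\sim N(0,1)$, all independent. Then $\boldsymbol x_t=(\varepsilon_tu_t,\varepsilon_t\xi_t)'$ satisfies (b). Put $m=\lfloor\tau(T^{1/5})/2\rfloor\asymp\log T$ and $b=\sigma/(5\sqrt T)$, and define
$$\eta_t=b\sum_{|l|<m}\Big(\sum_{k=|l|+1}^m\frac1k\Big)\xi_{t+l},\qquad v=\mathrm{var}(\eta_t)=T^{-1+o(1)}.$$
The increments form a truncated discrete Hilbert transform of $(\xi_t)$:
$$\eta_t-\eta_{t-1}=b\sum_{k=1}^m\frac{\xi_{t+k-1}-\xi_{t-k}}{k}.$$
At frequency $0<\omega\le\pi$, the transfer function has modulus $2b\,|\sum_{k\le m}k^{-1}\sin((k-\frac12)\omega)|$. The terms with $k\le1/\omega$ contribute at most $1$ to the sum. Sums of consecutive sines are bounded by $1/\sin(\omega/2)\le\pi/\omega$, so by Abel summation the other terms contribute at most $\pi$. The modulus is thus at most $10b$.

Consequently, the covariance matrix $\boldsymbol\Gamma$ of $((\eta_t-\eta_{t-1})/2)_{1\le t\le T}$ satisfies $\boldsymbol\Gamma\le(\sigma^2/T)\boldsymbol I$. Let $W_0=0$, and let $(W_t)$ have centred Gaussian increments with covariance matrix $(\sigma^2/T)\boldsymbol I-\boldsymbol\Gamma$, independent of everything else. Define
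$$h_{1t}=e^{W_t+\eta_t/2},\qquad h^*_{1t}=e^{W_t-\eta_t/2+v},\qquad x^*_{1t}=e^{\eta_t-v}x_{1t},\qquad x^*_{2t}=x_{2t},$$
and $h_{2t}=h^*_{2t}=1$. Then $\boldsymbol H_t\boldsymbol x_t=\boldsymbol H^*_t\boldsymbol x^*_t$ and (a) holds.

Since $Ee^{2\eta_t}=e^{2v}$ and $v\to0$, the process $(\boldsymbol x^*_t)$ satisfies (2) for large $T$. By Lemma 6, its mixing coefficients vanish from lag $2m$ on and are at most $T^{-1/2+o(1)}$ at smaller lags. This gives (3), as in the proof of Theorem 2. Finally,
$$E[x^*_{1t}x^*_{2t}]=\sqrt{\frac2\pi}\,e^{-v}E[e^{\eta_t}\xi_t]=\sqrt{\frac2\pi}\,e^{-v/2}\,b\sum_{k=1}^m\frac1k\sim\frac{\sqrt{2/\pi}}{5}\,\frac{\sigma\log\log T}{\sqrt T}.$$
As $\sqrt{2/\pi}/5>1/7$, this proves (c). □

## 4 Appendix. Auxiliary results

Let $X$ be $\mathcal A$-measurable and $Y$ be $\mathcal B$-measurable, and put $\alpha=\alpha(\mathcal A,\mathcal B)$. We use two classical inequalities:
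$$|\mathrm{cov}(X,Y)|\le12\,\alpha^{1-2/r}\|X\|_r\|Y\|_r,\qquad2<r\le\infty, \tag{22}$$
$$\|E[Y|\mathcal A]-EY\|_s\le6\,\alpha^{1/s-1/r}\|Y\|_r,\qquad1\le s\le r. \tag{23}$$
For the first see Davydov (1968), and for the second Theorem 14.2 of Davidson (1994). The next lemma is the quantile coupling of Rio (2017, Chapter 5).

**Lemma 5** *Let $|Y|\le B$, and let $U$ be uniform on $[0,1]$ and independent of $(\mathcal A,Y)$. There is a variable $Y^*$, measurable with respect to $(\mathcal A,Y,U)$, independent of $\mathcal A$ and distributed as $Y$, such that $E|Y-Y^*|\le4B\,\alpha(\mathcal A,\sigma(Y))$.*

**Proof.** Let $F$ and $F_{\mathcal A}$ be the unconditional and conditional distribution functions of $Y$. The variable $U'=(1-U)F_{\mathcal A}(Y-)+UF_{\mathcal A}(Y)$ is uniform and independent of $\mathcal A$, and $Y=F_{\mathcal A}^{-1}(U')$ almost surely. Put $Y^*=F^{-1}(U')$. Then
$$E|Y-Y^*|=\int_{-B}^BE|F_{\mathcal A}(s)-F(s)|\,ds,$$
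and the integrand is at most $2\alpha(\mathcal A,\sigma(Y))$. □

**Lemma 6** *Let $(\xi_t)$ be i.i.d. and $\eta_t=f(\xi_{t-m+1},\dots,\xi_{t+m-1})$. Let $u_{it}$ be i.i.d. $|N(0,1)|$ variables and $Z_t$ i.i.d. random vectors, the three families being independent. Then*
$$X_t=(Z_t,\ \xi_t,\ e^{\eta_t}u_{1t},\dots,e^{\eta_t}u_{nt})$$
*is stationary. Its mixing coefficients vanish for $k\ge2m$, and for all $k\ge1$,*
$$\alpha_k\le3\big(mn\,E[e^{2\eta_0}-1-2\eta_0]/2\big)^{1/2}.$$

**Proof.** The first two claims are immediate. Define $\tilde X_t$ like $X_t$, but with $\eta_t$ replaced by zero for $-m<t\le m$. Then $(\tilde X_t)_{t\le0}$ and $(\tilde X_t)_{t\ge1}$ are independent.

Given all $Z_t$ and $\xi_t$, the laws of $X$ and $\tilde X$ differ only in the scales of $2mn$ independent half-normal variables. Each contributes $(e^{2\eta_t}-1-2\eta_t)/2$ to the Kullback–Leibler divergence. The total divergence is therefore $mnE[e^{2\eta_0}-1-2\eta_0]$. By Pinsker's inequality, the total variation distance $d$ between the two laws is at most the square root of half this quantity.

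For a past event $E$ and a future event $F$, each of the three probabilities in $P(E\cap F)-P(E)P(F)$ changes by at most $d$ on passing from $\tilde X$ to $X$. Hence $\alpha_k\le\alpha_1\le3d$. □
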